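\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\tied}{\mathrm{tied}}
\newcommand{\loose}{\mathrm{loose}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfH}{\mathsf{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
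\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}

\title{List Decoding the Bisections of an Arbitrary Graph\\ under Permutation-Invariant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an arbitrary graph on $n$ vertices, and let $H$ be an arbitrary graph of maximum degree at most $d$. Relabel $H$ by a uniformly random permutation and add its edges to $G$. This is the PIE model of Makarychev, Makarychev and Vijayaraghavan, with no planted cut and with invariance under all permutations. We show that the noise can be taken out again, although nothing is known about the structure of either graph.

For every $\eps>0$ there is a constant $C=\exp(\poly(1/\eps))$ for which the following holds when $C\le d\le n$. A deterministic polynomial-time algorithm outputs a list of $2^C$ weighted subgraphs. With high probability, one of them gives the value of \emph{every} bisection of $G$ up to a factor $1\pm\eps$ and an additive error $\eps dn$. If $H$ is regular, it does so for every cut. If $G$ also has maximum degree at most $d$, then learning the origin of $C$ random edges removes the need for a list. It also reveals the origin of all but $\eps dn$ of the edges inside the parts of any partition into sets of size at most $n/C$.

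We prove that maximum degree cannot be replaced with average degree, and that the constant $C$ for list decoding must be exponential in $1/\eps$.
\end{abstract}

\section{Introduction}

Semi-random models describe an input as a worst-case object with random noise added to it. They aim to explain why hard problems are routinely solved in practice, and the less they assume about the noise, the better the explanation. The model with permutation-invariant random edges (PIE) of Makarychev, Makarychev and Vijayaraghavan~\cite{PIE} assumes very little. A graph $G$ has two equal clusters with no edges between them. It is overlaid with an arbitrary graph $H$ whose vertices have been shuffled within the clusters. The main result of~\cite{PIE} is an algorithm that finds a balanced cut with $O(|E_H|)+n\polylog n$ edges.

That algorithm tolerates the noise. It returns one cut, and pays for it a constant times the total amount of noise. The picture that motivates the model suggests a stronger goal. A social network is an overlay of independent networks, one for each kind of tie, and we would like to know these networks themselves. \emph{Can the overlay be undone?}

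At first sight it cannot. Both layers are arbitrary, the noise may have as much structure as the signal, and we see only one graph. In this paper we show that it can be undone to a large extent, up to a number of alternatives that does not depend on the size of the graph.

\begin{definition}
Let $G$ and $H$ be simple graphs on the same set $V$ of $n$ vertices, and let $\pi$ be a uniformly random permutation of $V$. The \emph{superposition} $F=G\boxplus_\pi H$ is the graph with the edges of $G$ and the edges of $\pi H$. A pair that is an edge of both layers appears twice. The algorithm sees $F$, but not the layer of any edge.
\end{definition}

Equivalently, the noise is drawn from an arbitrary distribution that is invariant under all permutations of $V$. A \emph{weighted subgraph} of $F$ is a function $w:E_F\to[0,1]$. We write $\cut_w(S)$ for the weight of the edges leaving $S$, and $\vol_w(S)$ for the sum of the weighted degrees in $S$. We identify $G$ with its indicator $g:E_F\to\{0,1\}$. A \emph{bisection} is a set $S$ with $|S|=n/2$.

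\begin{theorem}\label{thm:list}
For every $\eps\in(0,1/2)$ there is $C=\exp(\poly(1/\eps))$ with the following property. Let $C\le d\le n$, let $G$ be an arbitrary graph, and let $H$ be an arbitrary graph of maximum degree at most $d$. Given $F=G\boxplus_\pi H$ and $d$, a deterministic algorithm outputs at most $2^C$ weighted subgraphs of $F$ in time $2^Cn^{O(1)}$. With probability at least $1-e^{-\sqrt n}$ over $\pi$, one of them, $\hat g$, satisfies
\[
|\cut_{\hat g}(S)-\cut_g(S)|\le \eps\,\cut_g(S)+\eps dn
\]
for all bisections $S$ simultaneously. If $H$ is regular, one of them satisfies this for all $S\subset V$.
\end{theorem}

The graph $G$ need not have a planted cut, and it may be much denser or sparser than $H$. The degree $d$ may be a constant. Some list is unavoidable, since $G$ and $H$ may play symmetric roles. When both layers have degree at most $d$, a few labeled edges remove the ambiguity, and we also recover individual edges.

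\begin{theorem}\label{thm:labels}
For every $\eps\in(0,1/2)$ there is $C=\exp(\poly(1/\eps))$ with the following property. Let $C\le d\le n$, and let $G$ and $H$ both have maximum degree at most $d$. Given $F$, $d$, and the layers of $C$ independent uniformly random edges of $F$, an algorithm outputs one weighted subgraph $\hat g$ in time $2^Cn^{O(1)}$. With probability at least $1-\eps$, both of the following hold.
\begin{enumerate}
\item For every $S\subset V$,
\[
\Big|\cut_{\hat g}(S)-\cut_g(S)-\Big(1-\frac{2|S|}{n}\Big)\big(\vol_{\hat g}(S)-\vol_g(S)\big)\Big|\le\eps dn .
\]
\item For every partition of $V$ into parts of size at most $n/C$, the sum of $|\hat g(e)-g(e)|$ over the edges $e$ inside the parts is at most $\eps dn$.
\end{enumerate}
\end{theorem}

By the first item, $\hat g$ gives all bisections of $G$, and together with the degrees of $G$ it gives all cuts. In the second item the partition is not known to the algorithm. Suppose that $G$ can be broken into small pieces by deleting few edges, as is the case for unions of small cliques, hypercubes, and short-range geometric graphs in fixed dimension. Then we identify all but $O(\eps dn)$ of its edges one by one.

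The assumption on $H$ and the size of $C$ both reflect real obstacles.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for $n=k^{10}$, where $k\to\infty$ is a multiple of $10$. There is a distribution on pairs $(G,H)$ in which both graphs have average degree at most $k$ and, with high probability, maximum degree at most $k\ln n$. Every procedure that maps $G\boxplus_\pi H$ to a list of at most $\exp(c_0n^{9/10})$ weighted graphs has probability $o(1)$ of including one that matches all bisections of $G$ to within $c_0kn$.
\end{theorem}

Thus Theorem~\ref{thm:list} is false if $d$ only bounds the average degree of $H$. Taking $d=k\ln n$ and $\eps=c_0/(2\ln n)$, we also see that it needs $C>k=\exp(\Omega(1/\eps))$ for a sequence of values $\eps\to0$.

\subsection{Comparison with other results}

Algorithms for semi-random graph partitioning~\cite{FK,MMV,PIE,CDM} look for a single planted cut. In~\cite{FK,MMV,CDM} the random edges are independent. In~\cite{PIE} they are only permutation-invariant, but the guarantee says nothing once $|E_H|$ is comparable with $|E_G|$. Theorem~\ref{thm:list} applies in that regime as well, and any bisection algorithm can be run on its output. For example, suppose that $G$ has at most $dn$ edges and a bisection that cuts none of them. Then we can list a constant number of cuts, one of which is likely to be balanced and to cut only $O(\sqrt\eps\,dn)$ edges of $G$ (Corollary~\ref{cor:planted}).

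The closest work on separating layers is that of Abraham, Chechik, Kempe and Slivkins~\cite{ACKS}. Their layers are small-world graphs of at least polylogarithmic degree over Euclidean point sets of nearly uniform density, and they reconstruct each metric with low distortion. They name more general spaces, and several layers of low degree, as directions for future work. We assume no geometry and allow constant degree, but we recover cuts and edges rather than distances. Multiplex reconstruction from partially labeled edges has been studied experimentally~\cite{KPR}. Free component analysis~\cite{WN} separates freely independent matrices, but it uses several different mixtures of them. We know of no earlier separation guarantee for arbitrary layers, even with unbounded running time.

\subsection{Limits of the model}

Three informal examples explain the form of our statements. They are not used in the proofs.

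First, if both layers are Erd\H{o}s--R\'enyi graphs, no edge can be attributed to a layer. So edge-by-edge recovery must be limited to edges with some local structure.

Second, let every vertex decide, independently in each layer, whether to send edges to many random vertices. If it does so in just one layer, $F$ does not show in which. These hidden bits affect unbalanced cuts but not bisections. This is the reason for the volume term in Theorem~\ref{thm:labels}.

Third, we need $\pi$ to be uniform over all permutations, whereas in~\cite{PIE} it preserves two hidden clusters. As observed there, $F$ may then be an Erd\H{o}s--R\'enyi graph that is independent of the clusters, and no short list can describe the bisections of $G$. So our theorems answer a different question from that of~\cite{PIE}, and they do not imply its result.

\subsection{Techniques}

Think of $G$ and $H$ as two partitions of $V$ into cliques of size $d$. A quantity that each vertex computes by averaging over its $G$-neighbors can be described with far fewer than $n$ bits. The same is true for $H$. After a random permutation, all quantities of the first kind are therefore nearly independent of all quantities of the second kind.

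Now embed $V$ in the unit ball so that no direction is popular. By independence, two edges $vu$ and $vu'$ whose endpoints $u,u'$ have correlated vectors almost always belong to the same layer. This groups edges into bundles, which in the example are the cliques. But there are about $n/d$ bundles, and exponentially many ways to label them. The main work is to reduce this number to a constant.

We keep a hypothesis $w$ and improve it until it passes a bounded family of tests. Let $Z(v)$ be the sum of the signed errors of $w$ on the edges at $v$, and suppose for now that $Z\approx0$. Expand $Z(v)^2$ as a sum over pairs of edges. Errors within a bundle have the same sign, so these pairs make a positive contribution. Pairs from different bundles must cancel it. We show that the quadratic form given by these pairs is small on every embedding with no popular direction. Hence the error is correlated with one of a few computable vectors, and we can reduce it.

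In general $Z$ is not close to $0$, because the degrees of the layers fluctuate. This is a real obstacle: if the cliques are placed independently, every subset of them is a plausible layer. Here we use the bound on the degree of $H$. We reweight the vertices by the exponential of an observable quantity that is a sum of two terms, one from each layer. Such a reweighting preserves independence. It moves the weight to extreme vertices, where the fluctuations are small, and we run the argument there.

Finally, the edges that lie in no bundle form a graph of essentially bounded rank. By independence each layer of that graph also has bounded rank, apart from its degrees, and a bounded number of further tests determines it.

\paragraph{Technical Comparison}
The idea of describing neighborhood averages by a small sample of vertices comes from the Main Structural Theorem of~\cite{PIE}. Lemma~\ref{lem:compress} is a version of it that works at constant degree. That independent layers have little local overlap is also the starting point of~\cite{ACKS}. The contrast between local and global correlation is from~\cite{BRS}. Lemma~\ref{lem:fair} uses proportional fairness~\cite{Kelly}, and Lemma~\ref{lem:few} uses the minimum-norm argument of list-decodable learning~\cite{KKK,RY}. The update loop is the one behind weak regularity lemmas~\cite{FrK,TTV}. The cancellation and reweighting arguments of Section~\ref{sec:local} are, to our knowledge, new.

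\section{Preliminaries}

Unless stated otherwise, $\E$, $\Pr$ and $\Cov$ refer to a uniformly random vertex of $V$. Constants in $O(\cdot)$ are absolute. We describe the algorithms as if convex programs were solved exactly. The inequalities have slack, so the accuracy of the ellipsoid method is sufficient.

The core algorithm has an accuracy parameter $\gamma$, which is smaller than a suitable absolute constant. We set
\[
M=\gamma^{-64},\quad a=\gamma/M,\quad \ell=\lceil100/a^4\rceil,\quad L=\lceil2\ell/a\rceil,\quad R=\lceil e^{13L}\rceil,\quad \eta=R^{-60}.
\]
Note that $1/\eta=\exp(\poly(1/\gamma))$.

Let $\Omega$ be a finite set with a normalizer $N\ge|\Omega|$, and let $\ip{x}{y}_\Omega=\frac1N\sum_ix_iy_i$. For sets of vertices, $N=n$. A \emph{field} on $\Omega$ is a map $\alpha$ from $\Omega$ to the unit ball of a Euclidean space. Its \emph{kernel} is the matrix $K(i,j)=\ip{\alpha_i}{\alpha_j}$. The field, or its kernel, is \emph{nonnegative} if all entries of $K$ are nonnegative. It is \emph{spread} if $K\preceq\eta NI$, or equivalently if
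\[
\frac1N\sum_i\ip{\alpha_i}{z}^2\le\eta\|z\|^2\qquad\text{for all }z.
\]
Averages of spread fields are spread, and so are averages of spread kernels. If $\alpha$ is spread, then so is $\alpha\otimes\alpha$, by the Schur product theorem. A nonnegative kernel with row sums at most $\eta N$ is spread. We extend linear maps to fields coordinatewise, and quadratic forms by $\calQ(\alpha)=\sum_{i,j}\calQ_{ij}\ip{\alpha_i}{\alpha_j}$.

We use Grothendieck's inequality in its dual form, with a constant that follows from~\cite{Krivine}.

\begin{lemma}[Grothendieck]\label{lem:groth}
For any two fields $\alpha,\beta$ in the same space there are random $\pm1$-valued functions $f,f'$ such that $\ip{\alpha_i}{\beta_j}$ is the expectation of $2f(i)f'(j)$ for all $i,j$. In particular, a bilinear form bounded by $\delta$ on $[-1,1]$-valued functions is bounded by $2\delta$ on fields.
\end{lemma}

The next lemma finds one kernel that correlates almost every pair that a spread kernel can correlate.

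\begin{lemma}\label{lem:fair}
Given a measure $\mu$ on $\Omega\times\Omega$ of mass at most $1$, we can compute a nonnegative spread kernel $K$ such that, for every nonnegative spread kernel $K'$ and every $W:\Omega\times\Omega\to[0,1]$,
\[
\int WK'\,d\mu\le\Big(\eta+\int WK\,d\mu\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Maximize the concave function $\int\log(\eta+K)\,d\mu$ over nonnegative spread kernels. The derivative in the direction of $K'$ is nonpositive, so $\int K'/(\eta+K)\,d\mu\le\int K/(\eta+K)\,d\mu\le1$. By Cauchy--Schwarz, $(\int WK'\,d\mu)^2\le\int W^2K'(\eta+K)\,d\mu\le\eta+\int WK\,d\mu$.
\end{proof}

\begin{lemma}\label{lem:few}
Given a quadratic form $\calQ$ on $\bbR^\Omega$ and a number $\kappa$, we can compute at most $2/\eta^2$ vectors $e_j$ with $\ip{e_j}{e_j}_\Omega=1$ and the following property. If $\calQ(\alpha)<\kappa$ for all spread fields $\alpha$, then $\calQ(x)<\kappa$ for every $x\in[-1,1]^\Omega$ such that $|\ip{x}{e_j}_\Omega|\le\eta/2$ for all $j$.
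\end{lemma}
\begin{proof}
Consider the convex set of kernels on which $\calQ$ is at least $\kappa$. If it is empty, there is nothing to do. Otherwise let $\Sigma$ be its element of least Frobenius norm. Write $\Sigma=\sum_j\lambda_je_je_j^{\top}$, with the $e_j$ orthonormal for $\ip{\cdot}{\cdot}_\Omega$. Then $\sum_j\lambda_j\le1$. Output the $e_j$ with $\lambda_j\ge\eta^2/2$.

By assumption $\Sigma$ is not spread, so $\|\Sigma\|_F>\eta N$. If $\calQ(x)\ge\kappa$, then $xx^\top$ lies in the convex set, and minimality gives $x^\top\Sigma x\ge\|\Sigma\|_F^2$. That is, $\sum_j\lambda_j\ip{x}{e_j}_\Omega^2>\eta^2$. The discarded vectors contribute at most $\eta^2/2$. So some output vector has $\ip{x}{e_j}_\Omega^2>\eta^2/2$.
\end{proof}

\section{Algorithm}

The core algorithm separates the layers among the vertices of degree at most a threshold $D$. Throughout, $H$ has maximum degree at most $d$, and
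\[
\eta^{-8}\le d\le n,\qquad 2d\le D\le d/\gamma .
\]
If $G$ also has maximum degree at most $d$, all the sets $U_0$, $U$, $V'$ below equal $V$. The reader may wish to keep this case in mind.

\subsection{Notation}

Let $h=1-g$, and let
\[
U=\{v:\deg(v,F)\le D\},\qquad U_0=\{v:\deg(v,G)\le D-d\}\subset U .
\]
The algorithm does not know $U_0$. Let $V'$ be the set of vertices that have at most $RD$ edges to $\{u:\deg(u,F)\le2D\}$. Then $U\subset V'$ and $|V\setminus V'|\le2n/R$. Let $F'$ consist of the edges of $F$ with one endpoint in $U$ and the other in $V'$.

An \emph{arc} $(v,u)$ is an edge of $F'$ directed from its tail $v$ to a head $u\in U$. Parallel edges give distinct arcs. The arc is \emph{inner} if $v\in U$ as well. A vertex is the head of at most $D$ arcs and the tail of at most $RD$ arcs, of which at most $d$ are $H$-arcs. We write $\int$ and $\int_\inn$ for the sums over all arcs and over inner arcs, divided by $Dn$. For functions on inner arcs we use the normalizer $N=Dn$, so that $\ip{x}{y}_\inn=\int_\inn xy$.

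A \emph{wedge} is an ordered pair of arcs $(v,u),(v,u')$ with the same tail; the two arcs may be equal. It is \emph{mixed} if they belong to different layers. We give every wedge mass $1/(D^2n)$, so the total mass is at most $R$. In an integral over wedges, $\zeta$ and $\zeta'$ denote the values of an arc function $\zeta$ on the two arcs.

For an arc function $w$ and a function $\alpha$ on $U$, define for all $v\in V$
\[
(A_w\alpha)_v=\frac1D\sum_{(v,u)}w(v,u)\,\alpha_u,\qquad A=A_1 .
\]
Fields on $U$ are extended by zero to $V$. Suppose that $|w|\le1$ and $\alpha$ is a field. Then $\|(A_w\alpha)_v\|\le R$ for all $v$, and the restriction of $A_w\alpha$ to $U$ is a field. This field is spread if $\alpha$ is, because $A_w$ is a contraction on $L^2(U)$.

Let $\|x\|_U^2=\E\,\one_U(v)\|x_v\|^2$. Let $\Pi x$ equal $x$ minus its mean over $U$ on $U$, and zero elsewhere. Let $\calF$ be the set of functions $U\to[-1,1]$ with sum zero.

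\subsection{Structural Properties --- Definitions}

The analysis uses the randomness of $\pi$ only through three properties. We prove in Section~\ref{sec:struct} that they hold with probability $1-\exp(-\Omega(n^{3/4}))$.

\begin{property}\label{prop:mixed}
For every spread field $\alpha$ and every field $\beta$ on $V$,
\[
\frac1{D^2n}\sum|\ip{\alpha_u}{\beta_{u'}}|\le R^{-25},
\]
where the sum is over all $v$ and all ordered pairs of edges $vu,vu'$ of $F'$ from different layers.
\end{property}

Call an arc function \emph{admissible} if it has the form
\[
r(v,u)=f(u)\,\omega\big(\ip{(A\alpha)_v}{\beta_u}\big),
\]
where $\alpha,\beta$ are fields on $U$, $\alpha$ is spread, $|f|\le1$, and $\omega:\bbR\to\bbR$ is $R$-Lipschitz with $|\omega(0)|\le1$. The Main Structural Property says that the two layers contribute independently to the sum of such a function at a vertex.

\begin{property}[Main Structural Property]\label{prop:main}
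Let $r_1,r_2$ be admissible. Let $p=(A_{gr_1}1,A_{gr_2}1)$ and $q=(A_{hr_1}1,A_{hr_2}1)$. For every $\Phi:\bbR^5\to[-1,1]$ that is $R$-Lipschitz in the $\ell_1$ norm,
\[
\big|\E_v\,\Phi(\one_{U_0}(v),p(v),q(v))-\E_{v,v'}\,\Phi(\one_{U_0}(v),p(v),q(v'))\big|\le20/R,
\]
where $v$ and $v'$ are independent uniformly random vertices.
\end{property}

The last property deals with vertices of high degree. Let $(\sfG f)(v)$ be the average of $f$ over the $G$-neighbors of $v$ if $v\notin U_0$, and $0$ if $v\in U_0$. Let $\sfH$ be the adjacency matrix of $\pi H$ divided by $d$.

\begin{property}\label{prop:high}
For all $f,f':V\to[-1,1]$, we have $|\Cov(\sfG f,\sfH f')|\le1/R$.
\end{property}

\subsection{Steps of the Algorithm}

\noindent\textbf{Step 1: Embedding.}
Apply Lemma~\ref{lem:fair} with $\Omega=U$ and the measure $\int_\inn$. Let $\phi$ be a field with the resulting kernel, and put $\psi=A\phi$ and $\chi=A\psi$. All inner products among the vectors $\phi_v,\psi_v,\chi_v$ are nonnegative. For a function $w$ on inner arcs, define on all arcs
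\begin{align*}
Tw(v,u)&=\ip{\psi_v}{(A_w\psi)_u}, & s&=T1,\\
\sigma(v,u)&=\tfrac12\ip{\psi_v}{\chi_u}+\tfrac12\ip{\chi_v}{\psi_u}, & c&=\max\{0,1-M\sigma\}.
\end{align*}
If $0\le w\le1$, then $0\le Tw\le s\le R$, and $Tw$ is admissible. On inner arcs $s\le1$ and $\sigma(v,u)=(s(v,u)+s(u,v))/2$. We have $\sigma(v,u)=\ip{(A\alpha)_v}{\beta_u}$ for $\alpha=(\phi\oplus\psi)/\sqrt2$ and $\beta=(\chi\oplus\psi)/\sqrt2$. So $c(v,u)f(u)$ is admissible whenever $|f|\le1$. We think of $c$ as the indicator of the \emph{diffuse} edges, and of $1-c$ as the indicator of the \emph{local} edges.

\smallskip\noindent\textbf{Step 2: Ties.}
Apply Lemma~\ref{lem:fair} to the pairs of heads of wedges, with the wedge measure divided by $R$. Let $K^\wedge$ be the resulting kernel. A wedge is \emph{tied} if $K^\wedge(u,u')>R^{-21}$, and \emph{loose} otherwise.

\smallskip\noindent\textbf{Step 3: Hypotheses and a net.}
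Let $\calW$ be the set of symmetric functions $w$ on inner arcs, with values in $[0,1]$, such that
\begin{equation}\label{eq:W}
\|\Pi A_{(1-w)c}\,\alpha\|_U^2\le\gamma^{-1}\|A_c\alpha\|_U^2+\gamma^2\qquad\text{for all fields }\alpha\text{ on }U.
\end{equation}
This set is convex, contains $w\equiv1$, and has a separation oracle given by an SDP.

Apply Lemma~\ref{lem:few} to the form $\|A_cx\|_U^2$ with $\kappa=\gamma^3$, obtaining vectors $e_j$. Divide the range of $(\ip{f}{e_j}_U)_j$ into cubes of side $\eta$. For each cube, use a linear program to pick one $f\in\calF$ that is mapped into it, if there is one. Call the set of chosen functions $\calN$. Its size is at most $\exp(\poly(1/\eta))$.

\smallskip\noindent\textbf{Step 4: Main loop.}
Start with $w\equiv1$. In each round, compute
\[
P=A_{T(1-w)}1,\qquad Q=A_{Tw}1 .
\]
Let $\calB$ consist of the following functions $V\to[0,1]$: the indicators $\one_U$ and $\one[P>2]$, and
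\[
B_t=\one[P\le2]\,\exp(t_1P-t_2Q-8L)\qquad\text{for integers }L\le t_1<2L,\ \ 0\le t_2<\ell .
\]
The \emph{tests} of the round are the following functions on inner arcs, together with their negatives. All of them have norm at most $1$.
\begin{itemize}
\item[(T1)] For each $B\in\calB$, the function $\tau_B(u,v')=\frac1{RD}\sum_{(v,u)}B(v)\ip{\psi_v}{\psi_{v'}}$, where the sum is over the arcs with head $u$. It satisfies $\int B(v)\,T\xi(v,u)=R\ip{\xi}{\tau_B}_\inn$ for all $\xi$.
\item[(T2)] For each $B\in\calB$, the vectors that Lemma~\ref{lem:few} gives for $\kappa=1/R$ and the form
\[
\calQ_B(\xi)=-\int_\loose B(v)\,T\xi(v,u)\,T\xi(v,u').
\]
\item[(T3)] The function $c$, and the functions $c(v,u)f'(v)f(u)$ for $f,f'\in\calN$.
\end{itemize}
We show the tests to an \emph{oracle}. It either names a test $e$ with $\ip{g-w}{e}_\inn\ge\eta/4$, or says ``stop''. It may say ``stop'' only if $\ip{g-w}{e}_\inn\le\eta/2$ for all tests. If it names $e$, we replace $w$ by the Euclidean projection of $w+(\eta/4)e$ onto $\calW$ and start a new round. We will implement the oracle either by sampling or by trying all answers.

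\smallskip\noindent\textbf{Step 5: Output.}
On inner arcs, let $\tilde g(v,u)=(Tw(v,u)+Tw(u,v))/(2\sigma(v,u))$, with $0/0=0$. Output
\[
\hat g=(1-c)\,\tilde g+c\,w .
\]
This is a symmetric function with values in $[0,1]$, that is, a weighted subgraph of $F[U]$.

\subsection{Analysis}

\begin{theorem}\label{thm:core}
Suppose that Properties~\ref{prop:mixed} and~\ref{prop:main} hold and $|U_0|\ge\gamma n$. Then the algorithm stops after at most $16/\eta^2+1$ rounds, and
\begin{enumerate}
\item[(a)] $|\int_\inn(\hat g-g)|=O(\gamma)$;
\item[(b)] $|\int_\inn(\hat g-g)(v,u)\,f'(v)f(u)|=O(\gamma)$ for all $f,f'\in\calF$;
\item[(c)] $\int_\inn|\hat g-g|(v,u)\,|\ip{\alpha_v}{\alpha_u}|=O(\gamma)$ for all spread fields $\alpha$ on $U$.
\end{enumerate}
\end{theorem}

We assume the hypotheses of this theorem until the end of Section~\ref{sec:coreproof}. We first bound the number of rounds.

\begin{lemma}\label{lem:gW}
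The true labeling $g$ belongs to $\calW$.
\end{lemma}
\begin{proof}
For a function $f$ on $U$, put $S_f(v,v')=(A_{gc}f)(v)+(A_{hc}f)(v')$. Consider the bilinear form
\[
\E_v\,\one_{U_0}(v)S_f(v,v)S_{f'}(v,v)-\E_{v,v'}\,\one_{U_0}(v)S_f(v,v')S_{f'}(v,v').
\]
If $|f|\le1$, then $|A_{gc}f|\le1$ on $U_0$ and $|A_{hc}f|\le1$ everywhere. So for $|f|,|f'|\le1$ the form is $O(1/R)$, by Property~\ref{prop:main} with $r_1=cf$ and $r_2=cf'$. By Lemma~\ref{lem:groth}, it is also $O(1/R)$ on fields. Since $S_\alpha(v,v)=(A_c\alpha)_v$, we get
\[
\|A_c\alpha\|_U^2+O(1/R)\ \ge\ \E_{v,v'}\,\one_{U_0}(v)\|S_\alpha(v,v')\|^2\ \ge\ \gamma\min_z\E_{v'}\|(A_{hc}\alpha)_{v'}-z\|^2\ \ge\ \gamma\|\Pi A_{hc}\alpha\|_U^2 .
\]
This gives~\eqref{eq:W} for $w=g$.
\end{proof}

Projection onto $\calW$ therefore does not increase the distance to $g$. Each update decreases $\int_\inn(g-w)^2$ by at least $2(\eta/4)^2-(\eta/4)^2=\eta^2/16$. This quantity starts at no more than $1$, so there are at most $16/\eta^2$ updates.

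\section{Bounding the Error}

Let $w$ be the final hypothesis, and let $\xi=g-w$ on inner arcs. Then $|\xi|\le1$, and $|\ip{\xi}{e}_\inn|\le\eta/2$ for every test $e$ of the last round.

\subsection{Local Edges}\label{sec:local}

We measure the error on local edges by the arc function
\[
\zeta=gs-Tw=g\,T(1-w)-h\,Tw .
\]
It is nonnegative on $G$-arcs and nonpositive on $H$-arcs, and $|\zeta|\le s\le R$. Our goal is to show that $\int_\inn|\zeta|\le8a$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\int|\zeta-T\xi|\le R^{-24}$.
\item[(ii)] The wedges that are both tied and mixed have mass at most $R^{-4}$.
\item[(iii)] $\int_\loose K'(u,u')\le R^{-9}$ for every nonnegative spread kernel $K'$ on $U$.
\item[(iv)] $\calQ_B(\xi)<1/R$ for every $B\in\calB$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $T\xi-\zeta=Tg-gs$, and
\[
(Tg-gs)(v,u)=\frac1D\sum_{(u,v')}\big(g(u,v')-g(v,u)\big)\ip{\psi_v}{\psi_{v'}} .
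\]
Only pairs of edges $uv,uv'$ from different layers contribute. Apply Property~\ref{prop:mixed} to the spread field $\psi|_U$ and the field $\psi/R$.

(ii) By Property~\ref{prop:mixed}, the integral of $K^\wedge$ over mixed wedges is at most $R^{-25}$. On tied wedges $K^\wedge>R^{-21}$.

(iii) By Lemma~\ref{lem:fair}, the integral is at most $R(\eta+R^{-21})^{1/2}\le R^{-9}$.

(iv) By the tests (T2) and Lemma~\ref{lem:few}, it suffices to show that $\calQ_B(\alpha)<1/R$ for every spread field $\alpha$ on inner arcs. For $u\in U$, define the matrices
\[
J_u=\frac1D\sum_{(u,v')}\alpha_{(u,v')}\psi_{v'}^\top,\qquad\Gamma_u=J_uJ_u^\top .
\]
Then $T\alpha(v,u)=J_u\psi_v$, and $\operatorname{tr}\Gamma_u=\|J_u\|_F^2\le1$. So $\Gamma$ is a nonnegative field for the Frobenius inner product. For every $z$, Cauchy--Schwarz gives
\[
z^\top\Gamma_uz=\|J_u^\top z\|^2\le\frac1D\sum_{(u,v')}\ip{\alpha_{(u,v')}}{z}^2 .
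\]
Since $\alpha$ is spread, $\sum_u\Gamma_u\preceq\eta nI$. Hence the kernel of $\Gamma$ has row sums at most $\eta n$, and $\Gamma$ is spread. Also
\[
|\ip{J_u\psi_v}{J_{u'}\psi_v}|\le R^2\|J_u^\top J_{u'}\|_F=R^2\ip{\Gamma_u}{\Gamma_{u'}}^{1/2}.
\]
By (iii) and Cauchy--Schwarz, $|\calQ_B(\alpha)|\le R^2(R\cdot R^{-9})^{1/2}=R^{-2}$.
\end{proof}

Let $Z=A_\zeta1$ be the total signed error at a vertex. The next lemma says that $Z$ has mean close to zero, and yet that the errors at a vertex do not cancel.

\begin{lemma}\label{lem:nocancel}
For every $B\in\calB$,
\[
|\E\,BZ|\le R^{-2}\qquad\text{and}\qquad\E\,BZ^2\ge\E\,B\|A_{|\zeta|}\chi\|^2-2/R .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(i) and the test (T1), $|\E\,BZ|=|\int B\zeta|\le R\eta/2+R^{-24}\le R^{-2}$.

Next, $\E\,BZ^2=\int_\tied B\zeta\zeta'+\int_\loose B\zeta\zeta'$. Each arc is the first arc of at most $RD$ wedges, and $|\zeta|,|T\xi|\le R$. So by parts (i) and (iv),
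\[
\int_\loose B\zeta\zeta'\ge-\calQ_B(\xi)-2R^2\cdot R^{-24}\ge-1/R-2R^{-22}.
\]
On a wedge that is not mixed, $\zeta\zeta'=|\zeta\zeta'|$. We use (ii), and then (iii) for the kernel of $\chi|_U$, whose entries lie in $[0,1]$:
\[
\int_\tied B\zeta\zeta'\ge\int_\tied B|\zeta\zeta'|-2R^{-2}\ge\int_{\text{all wedges}}B|\zeta\zeta'|\ip{\chi_u}{\chi_{u'}}-R^{-7}-2R^{-2}.
\]
The last integral equals $\E\,B\|A_{|\zeta|}\chi\|^2$.
\end{proof}

We will obtain a contradiction by finding a weight under which $Z$ hardly varies. This rests on an elementary fact about exponential reweighting.

\begin{lemma}\label{lem:tilt}
Let $(X,X')$ and $(Y,Y')$ be independent pairs of random variables on a finite probability space. Suppose that $X,Y,Y'\in[0,2]$, $X'\ge0$, and $\Pr[X\ge2a,\ X'\le1]\ge a$. Let $\E_t$ and $\Var_t$ refer to the distribution reweighted in proportion to
\[
\exp(t_1X-t_2X')\cdot\exp(t_1Y'-t_2Y).
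\]
Then there are integers $L\le t_1<2L$ and $0\le t_2<\ell$ such that $\E_tX\ge a$ and $\Var_tX+\Var_tY\le30/\ell$.
\end{lemma}
\begin{proof}
The pairs remain independent after reweighting. Let $S=t_1X-t_2X'$. By Jensen's inequality, $e^{-\E_tS}\le\E_te^{-S}=1/\E e^S$. So for every $t$ in the given range,
\[
t_1\E_tX\ge\E_tS\ge\ln\E e^S\ge2at_1-\ell-\ln(1/a)\ge at_1,
\]
because $at_1\ge2\ell$ and $\ln(1/a)\le\ell$.

Fix $t_2$. Since $\partial\E_tX/\partial t_1=\Var_tX$ and $X\in[0,2]$, the integral of $\Var_tX$ over $t_1\in[L,2L]$ is at most $2$. Changing $t_1$ by at most $1$ changes each probability in the law of $X$, and hence the variance, by a factor of at most $e^2$. So the sum of $\Var_tX$ over the $L$ integer values of $t_1$ is at most $2e^2<15$. In the same way, $\partial\E_tY/\partial t_2=-\Var_tY$, so for fixed $t_1$ the sum of $\Var_tY$ over the $\ell$ values of $t_2$ is less than $15$. Average over all integer points $t$ and use $L\ge\ell$.
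\end{proof}

\begin{lemma}\label{lem:local}
$\int_\inn|\zeta|\le8a$.
\end{lemma}
\begin{proof}
Split $P=P_G+P_H$ and $Q=Q_G+Q_H$ according to the layer of the arc. For example, $P_G=A_{gT(1-w)}1$ and $Q_H=A_{hTw}1$. These four functions are nonnegative, and
\[
Z=P_G-Q_H,\qquad A_{|\zeta|}1=P_G+Q_H .
\]
Suppose that the lemma is false, so that $\E\,\one_U(P_G+Q_H)>8a$. Lemma~\ref{lem:nocancel} with $B=\one_U$ gives $\E\,\one_UP_G\ge3a$. On $U$ we have $P_G,Q_G\le1$. Hence
\begin{equation}\label{eq:start}
\Pr[P_G\ge2a,\ Q_G\le1]\ge a .
\end{equation}

\emph{Using the degree bound on $H$.}
Let $s_H(v,u)=\ip{(A_h\phi)_v}{\chi_u}$. Then $0\le s_H\le\min\{s,1\}$, because $\|(A_h\phi)_v\|\le1$. Let
\[
\err(v)=(A_{h(s-s_H)}1)(v)=\ip{(A_g\phi)_v}{(A_h\chi)_v}.
\]
By Property~\ref{prop:mixed}, $\E\,\err\le R^{-25}$. Moreover $P_H+Q_H=A_{hs}1\le1+\err$. So $Z=P-(P_H+Q_H)\ge1-\err$ wherever $P>2$. Lemma~\ref{lem:nocancel} with $B=\one[P>2]$ now gives $\Pr[P>2]\le2R^{-2}$.

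Let $m=\min\{|\zeta|,s_H\}$, and note that $m\ge|\zeta|-(s-s_H)$. A vertex is the tail of at most $D$ arcs of $H$. So at every vertex,
\begin{equation}\label{eq:Hside}
\|A_{|\zeta|}\chi\|\ge\ip{A_h\phi}{A_{|\zeta|}\chi}\ge A_{h|\zeta|s_H}1\ge A_{hm^2}1\ge(A_{hm}1)^2\ge\max\{0,Q_H-\err\}^2 .
\end{equation}

\emph{Passing to bounded variables.}
Put $X=\min\{P_G,2\}$, $X'=Q_G$, $Y=\min\{Q_H,2\}$ and $Y'=\min\{P_H,2\}$. For $t$ as in Step~4, let
\[
b_t=\exp(t_1X-t_2X'+t_1Y'-t_2Y-8L)\in[0,1].
\]
Call a vertex good if $P\le2$ and $\err\le1/R$. At a good vertex $b_t=B_t$ and $Z=X-Y$, and~\eqref{eq:Hside} gives $\|A_{|\zeta|}\chi\|^2\ge Y^4-32/R$.

The other vertices are negligible. Those with $P>2$ have probability at most $2R^{-2}$, and $B_t$ vanishes on them. Those with $\err>1/R$ have probability at most $R^{-24}$, and $|Z|\le R^2$ everywhere. So Lemma~\ref{lem:nocancel} with $B=B_t$ gives
\begin{equation}\label{eq:moments}
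|\E\,b_t(X-Y)|=O(1/R),\qquad\E\,b_t(X-Y)^2\ge\E\,b_tY^4-O(1/R).
\end{equation}

\emph{Making the layers independent.}
The three integrands in~\eqref{eq:moments} are bounded by $16$, and they are $O(L)$-Lipschitz functions of $(P_G,Q_G,P_H,Q_H)\in[0,\infty)^4$. Apply Property~\ref{prop:main} with $r_1=T(1-w)$ and $r_2=Tw$. It shows that~\eqref{eq:moments} still holds when $(X,X')$ and $(Y,Y')$ are evaluated at two independent vertices. In this product space, \eqref{eq:start} gives
\[
\E\,b_t\ge a\,e^{-\ell}e^{-2\ell}e^{-8L}\ge e^{-12L}.
\]
Divide~\eqref{eq:moments} by $\E\,b_t$ and recall that $R\ge e^{13L}$. For every $t$ we get
\[
|\E_tX-\E_tY|=O(e^{-L}),\qquad\E_t(X-Y)^2\ge\E_tY^4-O(e^{-L}).
\]
Take the $t$ given by Lemma~\ref{lem:tilt}. On one hand, $\E_t(X-Y)^2\le30/\ell+O(e^{-2L})\le0.3a^4+O(e^{-2L})$. On the other hand, $\E_tY^4\ge(\E_tY)^4\ge a^4-O(e^{-L})$. Since $L\ge1/a$ and $a$ is small, this is a contradiction.
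\end{proof}

\subsection{Diffuse Edges}

\begin{lemma}\label{lem:diffuse}
For all spread fields $\alpha,\beta$ on $U$, we have $\int_\inn c(v,u)\,|\ip{\beta_v}{\alpha_u}|\le3\gamma^4$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and the nonnegativity of $\phi$,
\[
\Big(\int_\inn c\,\ip{\phi_v}{\phi_u}\Big)^2\le\|A_c\phi\|_U^2\le\E\,\one_U\ip{A\phi}{A_c\phi}=\int_\inn c\,\ip{\psi_v}{\phi_u}.
\]
The function $c$ is symmetric on inner arcs. So we can repeat the step at the other endpoint:
\[
\Big(\int_\inn c\,\ip{\psi_v}{\phi_u}\Big)^2\le\|A_c\psi\|_U^2\le\int_\inn c\,\ip{\psi_v}{\chi_u}=\int_\inn c\,\sigma\le\frac1M .
\]
Thus $\int_\inn c\,\ip{\phi_v}{\phi_u}\le M^{-1/4}=\gamma^{16}$.

Let $K'$ be the kernel of $(\alpha\otimes\alpha+\beta\otimes\beta)/2$. It is nonnegative and spread, and $\ip{\beta_v}{\alpha_u}^2\le4K'(v,u)$. By the choice of $\phi$ in Step~1, $\int_\inn cK'\le(\eta+\gamma^{16})^{1/2}$. Cauchy--Schwarz now bounds the integral in the statement by $2(\eta+\gamma^{16})^{1/4}\le3\gamma^4$.
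\end{proof}

\begin{lemma}\label{lem:net}
For all $f,f'\in\calF$, we have $|\int_\inn c\,\xi(v,u)\,f'(v)f(u)|=O(\gamma)$.
\end{lemma}
\begin{proof}
For a spread field $\alpha$, Lemma~\ref{lem:diffuse} with $\beta=(A_c\alpha)|_U$ gives $\|A_c\alpha\|_U^2\le3\gamma^4<\gamma^3$. So the hypothesis of Lemma~\ref{lem:few} holds in Step~3.

Let $f_0\in\calN$ be the function chosen for the cube of $f$, and let $x=(f-f_0)/2$. Then $|\ip{x}{e_j}_U|\le\eta/2$ for all $j$, so $\|A_cx\|_U^2<\gamma^3$. Both $w$ and $g$ satisfy~\eqref{eq:W}, and $\xi=(1-w)-(1-g)$. Therefore $\|\Pi A_{c\xi}(f-f_0)\|_U\le4\sqrt2\,\gamma$. The same holds for $f'$ and its representative $f_0'$.

The operator $A_{c\xi}$ is symmetric on $U$, and $f'$ and $f_0$ have sum zero. Hence
\[
\ip{f'}{A_{c\xi}f}_U=\ip{f_0'}{A_{c\xi}f_0}_U+\ip{f'}{\Pi A_{c\xi}(f-f_0)}_U+\ip{\Pi A_{c\xi}(f'-f_0')}{f_0}_U .
\]
The first term is at most $\eta/2$ in absolute value, by the tests (T3). The other two are $O(\gamma)$.
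\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:coreproof}

We have $\hat g-g=(1-c)(\tilde g-g)-c\,\xi$. On inner arcs, $1-c\le M\sigma$ and
\[
\sigma(v,u)\,|\tilde g-g|(v,u)\le\tfrac12\big(|\zeta(v,u)|+|\zeta(u,v)|\big).
\]
By Lemma~\ref{lem:local}, $\int_\inn(1-c)|\tilde g-g|\le8aM=8\gamma$. It remains to bound the contribution of $c\,\xi$. For (a) we use the test $c$, for (b) Lemma~\ref{lem:net}, and for (c) Lemma~\ref{lem:diffuse}. \qed

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $D=2d$, and let $\gamma$ be a small constant times $\eps$. Then $U_0=U=V$.

We implement the oracle by sampling. For a test $e$ and a uniformly random edge $uv$, the quantity
\[
\frac{|E_F|}{Dn}\,g(uv)\big(e(u,v)+e(v,u)\big)
\]
has mean $\ip{g}{e}_\inn$ and second moment at most $1$. A round has at most $\exp(\poly(1/\eta))$ tests. So $\poly(1/\eta)$ fresh labeled edges and the median-of-means estimator give all the values $\ip{g-w}{e}_\inn$ to within $\eta/8$, except with probability $\eta^3$. We name a test whose estimate is at least $3\eta/8$, and say ``stop'' if there is none. All answers are valid except with probability $O(\eta)$. We use $\poly(1/\eta)$ labels in total.

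For a set $S$, put $p=|S|/n$ and $y=\one_S-p\in\calF$. Every weighted subgraph $w$ satisfies
\[
\cut_w(S)=(1-2p)\vol_w(S)+p^2\vol_w(V)-\sum_{(v,u)}w(v,u)\,y_vy_u .
\]
So the first item follows from parts (a) and (b) of Theorem~\ref{thm:core}. Given a partition into parts of size at most $\eta n$, assign orthonormal vectors to the parts. This defines a spread field, and the second item follows from part~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We prove the bound with $O(\eps)$ in place of $\eps$, and we may assume that $1/\eps$ is a large integer. Let $\gamma=\eps^3$. Among the values $D=jd$ with $\eps^{-2}<j\le2\eps^{-2}$, choose one for which at most $\eps^2n$ vertices have $F$-degree in $(D-d,D]$. Then $|U\setminus U_0|\le\eps^2n$. With probability at least $1-e^{-\sqrt n}$, the Structural Properties hold for all these values of $D$.

If $|U|<2\eps^2n$, let $\hat g\equiv1$. Otherwise $|U_0|\ge\gamma n$. In this case we run the core algorithm with every possible sequence of at most $16/\eta^2+1$ oracle answers. There are $\exp(\poly(1/\eta))$ sequences, and at least one is valid. We also try all multiples $\hat m$ of $\eps dn$ in $[0,dn]$. From now on we follow a branch in which the answers are valid and $|\hat m-|E_H||\le\eps dn$.

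\emph{Estimating cuts.}
Let $x$ be a field of unit vectors on $V$ with mean $\mu$. Assume that $\mu=0$ or that $H$ is regular. Define
\[
\cut_w(x)=\frac14\sum_{uv\in E_F}w(uv)\|x_u-x_v\|^2,
\]
and write $\cut_F$ for $w\equiv1$. For $\pm1$-valued $x$ this is the usual cut value. With $x^0=x-\mu$, our assumption gives
\begin{equation}\label{eq:cutH}
\cut_h(x)=\frac{|E_H|}2(1-\|\mu\|^2)-\frac{dn}4\,\E\ip{x^0}{\sfH x^0}.
\end{equation}

We claim that $x^0$ can be replaced here by $y=\Pi x$. Let $\bar x$ be the mean of $x$ over $U$ (or $0$ if $U$ is empty), and let $z=x^0-y$. Then $z$ has mean zero, and $z+\mu$ equals $\bar x$ on $U$ and $x$ outside $U$. Compare it with $z'=\bar x+\sfG(x-\bar x)$, which equals $\bar x$ on $U_0$ and $\sfG x$ outside $U_0$. Vertices outside $U_0$ have $G$-degree at least $d/\eps^2$. By Cauchy--Schwarz,
\[
\E\|z+\mu-z'\|\le2\eps^2+\E\,\one_{V\setminus U_0}\|x-\sfG x\|\le2\eps^2+\Big(\frac{8\eps^2\cut_g(x)}{dn}\Big)^{1/2}=O(\Lambda),
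\]
where $\Lambda=\eps\,(1+\cut_F(x)/(dn))$. By Property~\ref{prop:high} and Lemma~\ref{lem:groth}, $\Cov(z',\sfH x')=O(1/R)$ for every field $x'$. So $\E\ip{z}{\sfH x'}=\Cov(z+\mu,\sfH x')=O(\Lambda)$. Taking $x'=(x^0+y)/4$, we get
\[
\E\ip{x^0}{\sfH x^0}-\E\ip{y}{\sfH y}=\E\ip{z}{\sfH(x^0+y)}=O(\Lambda),
\]
which proves the claim.

The function $y$ is supported on $U$, so $\E\ip{y}{\sfH y}=(D/d)\,\E\ip{y}{A_hy}$. By Theorem~\ref{thm:core}(b) and Lemma~\ref{lem:groth}, replacing $h$ by $1-\hat g$ changes this by $O(\gamma D/d)=O(\eps)$. The same is true when $|U|<2\eps^2n$, since then $|\E\ip{y}{\sfH y}|\le\|y\|_U^2\le2\eps^2$. Define
\[
\est(x)=\cut_F(x)-\frac{\hat m}2(1-\|\mu\|^2)+\frac{Dn}4\,\E\ip{y}{A_{1-\hat g}\,y}.
\]
By~\eqref{eq:cutH}, there is an absolute constant $c_1$ such that $w=g$ satisfies
\begin{equation}\label{eq:fit}
|\cut_w(x)-\est(x)|\le c_1\eps\,(dn+\cut_F(x))
\end{equation}
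for all unit fields $x$ with mean zero, and for all unit fields if $H$ is regular.

\emph{Fitting a subgraph.}
Both $\cut_w(x)$ and $\est(x)$ are affine in the kernel of $x$. So the constraints~\eqref{eq:fit} on $w\in[0,1]^{E_F}$ form a convex program with a separation oracle given by an SDP. In every branch we solve it twice, once over unit fields with mean zero and once over all unit fields. We add the solutions, if they exist, to the list. In the correct branch the appropriate program is feasible, and its solution satisfies
\begin{equation}\label{eq:final}
|\cut_w(x)-\cut_g(x)|\le2c_1\eps\,(dn+\cut_F(x)).
\end{equation}
Finally, $\cut_F(x)\le\cut_g(x)+dn/2$. Taking $\pm1$-valued $x$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:planted}
In the setting of Theorem~\ref{thm:list}, suppose that $|E_G|\le dn$ and that some bisection cuts no edge of $G$. A randomized algorithm outputs at most $2^C$ cuts in time $2^Cn^{O(1)}$. With probability at least $1/2-e^{-\sqrt n}$, one of them has at least $n/10$ vertices on each side and cuts $O(\sqrt\eps\,dn)$ edges of $G$.
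\end{corollary}
\begin{proof}
For each $w$ in the list, minimize $\cut_w(x)$ over unit fields with mean zero, and cut by a random hyperplane. For the correct $w$, two applications of~\eqref{eq:final} give $\cut_g(x)=O(\eps dn)$. The hyperplane separates $u$ and $v$ with probability between $\|x_u-x_v\|^2/5$ and $\|x_u-x_v\|/2$~\cite{GW}. So in expectation it cuts at most $(|E_G|\cut_g(x))^{1/2}$ edges of $G$, and separates at least a $2/5$ fraction of all ordered pairs. This fraction never exceeds $1/2$. By Markov's inequality, with probability at least $1/2$ the fraction is at least $1/5$ and the cost is at most six times its expectation.
\end{proof}

\section{Structural Properties --- Proofs}\label{sec:struct}

Let $\rho=d^{-1/8}$. Then $\rho\le\eta$ and $n\ge\rho^{-8}$. Call a $V\times V$ matrix $W$ \emph{flat} if its entries lie in $[0,1/d]$ and its row sums are at most $1$. A \emph{$W$-statistic} is a function
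\[
p(v)=\sum_uW_{vu}\,f(u)\,\omega\big(\ip{(W\alpha)_v}{\beta_u}\big),
\]
where $\alpha,\beta$ are arbitrary fields on $V$, $|f|\le1$, and $\omega:[-1,1]\to[-1,1]$ is $1$-Lipschitz. In particular, $Wf$ is a $W$-statistic.

\subsection{Proof of the Main Structural Theorem}

\begin{lemma}\label{lem:compress}
For every flat $W$ there is a set of $\exp(O(\rho^4n))$ functions $V\to[-1,1]$ such that, for every $W$-statistic $p$, some $\hat p$ in the set satisfies $\E|p-\hat p|\le24\rho$.
\end{lemma}
\begin{proof}
Fix a $\rho$-net, in the uniform norm, of the possible functions $\omega$. It can be chosen of size $\exp(O(1/\rho))$. Let $\hat\omega$ be the net function closest to $\omega$, extended by constants to $\bbR$. Let $k=\lceil\rho^{-2}\rceil$ and $\theta=\rho^6=1/(\rho^2d)$. Make the following independent random choices:
\begin{itemize}
\item $k$ pairs of sign functions $(f_j,f_j')$, as in Lemma~\ref{lem:groth} for $\alpha$ and $\beta$;
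\item a sign $\hat f(u)$ with mean $f(u)$ for every $u$;
\item two sets $S,S'\subset V$, each containing every vertex independently with probability $\theta$.
\end{itemize}
Define
\[
\hat y(v,u)=\frac1\theta\sum_{u'\in S'}W_{vu'}\cdot\frac2k\sum_{j=1}^kf_j(u')f_j'(u),\qquad
\hat p(v)=\frac1\theta\sum_{u\in S}W_{vu}\,\hat f(u)\,\hat\omega(\hat y(v,u)).
\]
The inner average differs from $\ip{\alpha_{u'}}{\beta_u}$ by at most $2\rho$ in expectation. Given the signs, sampling $S'$ adds variance at most $4\sum_{u'}W_{vu'}^2/\theta\le4\rho^2$. So the expected distance between $\hat y(v,u)$ and $\ip{(W\alpha)_v}{\beta_u}$ is at most $4\rho$. Given $\hat y$, sampling $S$ and $\hat f$ adds variance at most $\rho^2$. Hence the expectation of $|\hat p(v)-p(v)|$ is at most $6\rho$.

By Markov's inequality, some outcome has $|S|,|S'|\le4\theta n$ and $\E|p-\hat p|\le24\rho$. The function $\hat p$ is determined by $\hat\omega$, the two sets, and the signs on these sets. This takes $O(1/\rho+\theta n\log(1/\theta)+k\theta n)=O(\rho^4n)$ bits. Clipping $\hat p$ to $[-1,1]$ does not increase the error.
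\end{proof}

Let $U_G=\{v:\deg(v,G)\le D\}$. Let $G'$ consist of the edges of $G$ that join a vertex of $U_G$ to a vertex with at most $RD$ $G$-neighbors in $U_G$. This graph does not depend on $\pi$, and its maximum degree is at most $RD$. It contains all $G$-edges of $F'$, because $U\subset U_G\subset\{u:\deg(u,F)\le2D\}$.

Let $W_G$ and $W_H$ be the adjacency matrices of $G'$ and $\pi H$, divided by $RD$. The matrices $W_G$, $\sfG$ and $W_H$ are flat, and the first two do not depend on $\pi$.

\begin{theorem}[Main Structural Theorem]\label{thm:struct}
With probability $1-\exp(-\Omega(n^{3/4}))$ over $\pi$, the following holds. Let $p$ be any triple of functions, each a $W_G$-statistic or a $\sfG$-statistic. Let $q$ be any pair of $W_H$-statistics. Then for every $1$-Lipschitz $\Phi:[-1,1]^5\to\bbR$,
\[
\big|\E_v\Phi(p(v),q(v))-\E_{v,v'}\Phi(p(v),q(v'))\big|=O(\rho).
\]
\end{theorem}
\begin{proof}
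The $W_H$-statistics are the functions $q_0\circ\pi^{-1}$, where $q_0$ is a statistic of the unpermuted graph $H$. Replace $p$ and $q_0$ by functions from the sets of Lemma~\ref{lem:compress}. Assume that $\Phi(0)=0$, and replace $\Phi$ by a member of a $\rho$-net of such functions, of size $\exp(O(\rho^{-5}))$. These replacements change both expectations by $O(\rho)$. They leave $\exp(O(\rho^3n))$ choices, none of which depends on $\pi$.

For a fixed choice, the mean of $\E_v\Phi(p(v),q_0(\pi^{-1}v))$ over $\pi$ is $\E_{v,v'}\Phi(p(v),q_0(v'))$. Composing $\pi$ with a transposition changes the value by $O(1/n)$. By Azuma's inequality for random permutations~\cite{Maurey}, the value deviates from its mean by more than $\rho$ with probability at most $2\exp(-\Omega(\rho^2n))$. Take a union bound, and note that $\rho^2n\ge n^{3/4}$.
\end{proof}

\subsection{Proof of the Structural Properties 1--3}

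Assume the conclusion of Theorem~\ref{thm:struct}. It implies that $\Cov(W_Gf,W_Hf')$ and $\Cov(\sfG f,W_Hf')$ are $O(\rho)$ whenever $|f|,|f'|\le1$. Since $\sfH=(RD/d)W_H$ and $D/d\le1/\gamma$, Property~\ref{prop:high} follows.

\smallskip\noindent\textbf{Property~\ref{prop:mixed}.}
Apply Lemma~\ref{lem:groth} to the fields $\alpha\otimes\alpha$ and $\beta\otimes\beta$. The column sums of $W_G$ and $W_H$ are at most $1$, and $\alpha$ is spread. So
\begin{align*}
\E_v\sum_{u,u'}(W_G)_{vu}(W_H)_{vu'}\ip{\alpha_u}{\beta_{u'}}^2
&\le\big\langle\E\,W_G(\alpha\otimes\alpha),\ \E\,W_H(\beta\otimes\beta)\big\rangle+O(\rho)\\
&\le\E_{u,u'}\ip{\alpha_u}{\beta_{u'}}^2+O(\rho)=O(\eta).
\end{align*}
The same holds with $W_G$ and $W_H$ exchanged. By Cauchy--Schwarz, the expression in Property~\ref{prop:mixed} is $O(R^2\sqrt\eta)\le R^{-25}$.

\smallskip\noindent\textbf{Property~\ref{prop:main}.}
Let $r$ be admissible, with data $f,\omega,\alpha,\beta$, where $f,\alpha,\beta$ are zero outside $U$. In the sum $A_{gr}1$, replace $A\alpha$ by $A_g\alpha$. By Property~\ref{prop:mixed}, this changes the sum by at most $R\cdot R^{-25}$ on average. For $v\in V'$, the $G$-arcs with tail $v$ are exactly the edges of $G'$ from $v$ to $U$. So on $V'$ the new sum equals
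\[
p^\circ(v)=R\sum_u(W_G)_{vu}\,f(u)\,\omega\big(R\ip{(W_G\alpha)_v}{\beta_u}\big).
\]
The function $y\mapsto\omega(Ry)/(2R^2)$ is $1$-Lipschitz and maps $[-1,1]$ into itself. Hence $p^\circ/(2R^3)$ is a $W_G$-statistic. In the same way, $A_{hr}1$ is approximated on $V'$ by $2R^3$ times a $W_H$-statistic. Also $\one_{U_0}=1-\sfG1$.

Make these replacements in the two expectations of Property~\ref{prop:main}. The vertices outside $V'$ change the first by at most $4/R$ and the second by at most $8/R$. The remaining vertices change each by $O(R^{-23})$. After the replacements, the expectations differ by $O(R^4\rho)$, by Theorem~\ref{thm:struct}. The total is less than $20/R$. \qed

\appendix
\section{Proof of Theorem~\ref{thm:lower}}

Let $t=n/k=k^9$. Choose $2t$ independent uniformly random $k$-subsets of $V$. For $I\subset[2t]$, let $G_I$ be the simple graph that is the union of the cliques on the subsets indexed by $I$. Let $I$ be a uniformly random set of $t$ indices, let $G=G_I$, and let $H=G_{[2t]\setminus I}$. The graph $H$ is independent of $G$, and its distribution is permutation-invariant. So we may omit $\pi$. Both graphs have at most $kn/2$ edges.

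With high probability the cliques have the following three properties.
\begin{enumerate}
\item Every vertex lies in at most $\ln n$ cliques. Indeed, the number of cliques containing it is binomial with mean $2$.
\item Every clique has at least $k/10$ \emph{private} vertices, which lie in no other clique. Indeed, each of its vertices is private with probability $(1-1/t)^{2t-1}>0.13$. These events are negatively associated, so the Chernoff bound applies.
\item There are at most $k^3$ ways to choose two cliques and a pair of vertices contained in both. Indeed, the expected number is at most $k^2$.
\end{enumerate}
Fix such cliques and the random bits of the procedure. As $I$ varies, $F$ changes only in the multiplicities of pairs that lie in several cliques. So $F$ takes at most $2^{k^3}$ values, and all the lists together contain at most $2^{k^3}e^{c_0t}$ graphs.

Suppose that $|I\setminus I'|\ge t/4$. Choose $m=2\lfloor t/8\rfloor$ cliques indexed by $I\setminus I'$, and a group of $k/10$ private vertices in each. Put half of the groups on each side, and bisect the remaining vertices uniformly at random. An edge inside a group is never cut. Every other edge of every clique is cut with probability $1/2+O(1/n)$. So the expected value of this bisection in $G_{I'}$ exceeds that in $G_I$ by at least
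\[
\frac m2\binom{k/10}2-O(k^3)=\Omega(kn).
\]
For small $c_0$, no graph can match all bisections of both $G_I$ and $G_{I'}$ to within $c_0kn$.

A single graph therefore serves at most $\big(\sum_{j<t/4}\binom tj\big)^2\le2^{1.7t}$ sets $I$. There are $\binom{2t}t\ge4^t/(2t+1)$ sets in all. The probability of success is at most $(2t+1)\,2^{k^3}e^{c_0t}\,2^{-0.3t}+o(1)=o(1)$. \qed

\begin{thebibliography}{99}

\bibitem{ACKS} I.~Abraham, S.~Chechik, D.~Kempe, and A.~Slivkins. Low-distortion inference of latent similarities from a multiplex social network. In \emph{SODA}, 2013. arXiv:1202.0922.

\bibitem{BRS} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem{CDM} V.~Cohen-Addad, T.~d'Orsi, and A.~Mousavifar. A near-linear time approximation algorithm for beyond-worst-case graph clustering. arXiv:2406.04857, 2024.

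\bibitem{FK} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 63, 2001.

\bibitem{FrK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem{GW} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42, 1995.

\bibitem{KPR} D.~Kaiser, S.~Patwardhan, and F.~Radicchi. Multiplex reconstruction with partial information. arXiv:2206.07529, 2022.

\bibitem{KKK} S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. In \emph{NeurIPS}, 2019.

\bibitem{Kelly} F.~Kelly. Charging and rate control for elastic traffic. \emph{European Trans. Telecommunications}, 8, 1997.

\bibitem{Krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31, 1979.

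\bibitem{MMV} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Approximation algorithms for semi-random partitioning problems. In \emph{STOC}, 2012. arXiv:1205.2234.

\bibitem{PIE} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Constant factor approximation for Balanced Cut in the PIE model. In \emph{STOC}, 2014. arXiv:1406.5665.

\bibitem{Maurey} B.~Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris}, 288, 1979.

\bibitem{RY} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. In \emph{SODA}, 2020.

\bibitem{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem{WN} H.~Wu and R.~R. Nadakuditi. Free component analysis: theory, algorithms \& applications. arXiv:1905.01713, 2019.

\end{thebibliography}

\end{document}
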